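\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,booktabs,thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newcommand\G{\mathbb{G}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\dd{\,\mathrm d}
\newcommand\ii{\mathrm i}
\newcommand\TV{\operatorname{TV}}
\newcommand\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\subjclass[2020]{05C80, 62C20, 62G05}
\keywords{graphon, graph spectrum, motif, minimax rate, Fredholm determinant}
\title[Sharp Limits for Spectra of Networks]{Spectra of Large Networks: Sharp Limits via Cycles and Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Two populations of networks can be compared through the eigenvalues of the graphons that generate them. We determine, up to absolute constants and for all $n$ and $k$, how accurately these eigenvalues can be recovered from $n$ unlabelled graphs on $k$ nodes. The optimal uniform error is
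\[
\frac{\log k}{L}\sqrt{\frac{\log(ek/L)}{k}},\qquad L=\min\{k,\log(nk)\}.
\]
In the worst case, polynomially many graphs are therefore no better than one, and unlimited data leave an error of order $k^{-3/2}\log k$. Cycles of length at most $k$ attain this last accuracy, and all motifs on $k$ nodes together do no better. As an application, we show that a logarithmic factor is necessary when the eigenvalues of a bounded matrix are approximated from a random principal submatrix.
\end{abstract}
\maketitle

\section{Introduction}

This paper is about the limits of spectral features for data sets that consist of many networks. Haupt, Khatami, Schultz and Tran \cite{HKST} model each class of such a data set as $n$ independent weighted graphs on $k$ nodes, drawn from a graphon, with no correspondence between the nodes of different graphs. Their Theorem~2 bounds the cut distance of two graphons from below in terms of the observed spectra. Its proof passes through the densities of cycles of length at most $v$, at the price of an approximation error $3/(\pi v)$ and a sampling error $18v(4e)^vn^{-1/3}$. These two terms suggest three questions. How much of the spectrum do short cycles determine? Would other motifs reveal more? And how much is gained by collecting more graphs of the same size?

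\subsection{Contributions}

We answer all three questions up to absolute constants, measuring error by the largest displacement of an eigenvalue. We construct pairs of graphons whose spectra differ by the amount in the abstract and which no procedure can distinguish from $n$ samples (cf.\ Theorem~\ref{thm:lower}). We give an estimator which attains that accuracy for every graphon and every bounded noise distribution (cf.\ Theorem~\ref{thm:upper}). We also show that the cycles of length at most $v$ determine the spectrum to within order $v^{-3/2}\log v$, and that this order is unchanged if every other motif on $v$ nodes is added (cf.\ Theorem~\ref{thm:cycles}).

The lower bound encodes a probability vector in a bipartite graphon, and hides a displaced eigenvalue among clusters whose moments match. The upper bound multiplies each adjacency matrix entrywise by a random non-symmetric mask and takes a characteristic polynomial. The mask turns the mean of this polynomial into a generating function for the Fourier transform of the spectrum, and it keeps the variance small.

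\subsection{Related Literature}

Two graphons are cospectral exactly when all their cycle densities agree \cite{HILS}. Theorem~\ref{thm:cycles} is the sharp finite version of this fact. Kong and Valiant \cite{KV} estimate spectral moments by cycle counts. They use that $v$ moments determine a probability measure on an interval to within order $1/v$ in Wasserstein distance, which is also the order in \cite{HKST}. The exponent $3/2$ arises because a graphon spectrum is square summable and has integer multiplicities.

For a single sample, the problem is close to eigenvalue approximation for matrices with bounded entries, introduced in \cite{BDDMR}. Swartworth and Woodruff \cite{SW} obtain the error $O(k^{-1/2}\log k)$, against a lower bound of order $k^{-1/2}$. Menand, Waingarten and Woodruff \cite{MWW} find the sharp order $\sqrt{\log k/k}$ in the related model of sampling by row norms. They sketch how their upper bound transfers to bounded entries, and note that their lower bounds do not. The case $n=1$ of Theorem~\ref{thm:lower} gives the matching lower bound for uniform sampling. We claim no novelty for the case $n=1$ of Theorem~\ref{thm:upper}.

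For many unlabelled graphs, Dan \cite{Dan} finds the sample size needed to detect a planted partition. We know of no earlier sharp rate in $n$ and $k$ for the spectrum of a general graphon.

Several of our tools are borrowed. Moment matching with Chebyshev polynomials is a standard source of lower bounds for discrete distributions \cite{WY}. Randomly permuted models are studied in \cite{HNW}, and step graphons with perturbed step sizes appear in the lower bounds of \cite{KlV}. Our rounding step is the classical argument for Markov's moment problem \cite{KN}. Lemma~\ref{lem:fredholm} is a version of Fredholm's formula for minors. The mask is modelled on the propagator in determinant expansions for fermions \cite{RSL}, and Poisson sample sizes are used to make determinants unbiased in \cite{DLM}.

\subsection{Organization}
Notation is fixed in \S\ref{sec:background}. The theorems are stated in \S\ref{sec:main} and applied to matrix sampling in \S\ref{sec:application}. The appendix contains their proofs.

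\section{Background}\label{sec:background}

A \emph{kernel} is a symmetric measurable function $W\colon[0,1]^2\to[-1,1]$, and a \emph{graphon} is a nonnegative kernel. Write $W_x=W(x,\cdot)$, and $T=T_W$ for the integral operator on $L^2[0,1]$. Homomorphism densities $t(F,W)$ and the cut metric $\delta_\Box$ are as in \cite{Lov}. Logarithms are natural, $\TV$ is total variation distance, and $c,C$ are positive absolute constants that may change between occurrences.

\subsection{Decorated graphons}
A \emph{decorated graphon} $\mathcal W$ is a symmetric measurable map from $[0,1]^2$ to the probability measures on $[-1,1]$. Its pointwise mean is a kernel $W$. To draw $G\sim\G(k,\mathcal W)$, take independent uniform $U_1,\dots,U_k\in[0,1]$, and then conditionally independent weights $G_{ab}=G_{ba}\sim\mathcal W(U_a,U_b)$ for $a<b$. Put $G_{aa}=0$. For a graphon $W$, Bernoulli weights give the usual random graph $\G(k,W)$.

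\subsection{Spectra and Wasserstein Distances}
The spectrum $\lambda(W)$ lists the positive eigenvalues of $T$ as $\lambda_1\ge\lambda_2\ge\cdots$ and the negative ones as $\lambda_{-1}\le\lambda_{-2}\le\cdots$. Both lists are padded with zeros. For a weighted graph on $k$ nodes, $\lambda(G)$ is formed in the same way from the matrix $G/k$. We have $\sum_j\lambda_j^2\le1$, and $t(C_v,W)=\sum_j\lambda_j^v$ for the cycle of length $v\ge3$ \cite[\S7.5]{Lov}. We compare spectra by
\[
d_\infty(\lambda,\lambda')=\sup_{j\ne0}|\lambda_j-\lambda'_j|,
\]
the $\infty$-Wasserstein distance of the padded counting measures.

In \cite{HKST} the $1$-Wasserstein distance is used. For counting measures it dominates $d_\infty$, so our lower bounds apply to it. It is not stable under noise, however. For $W\equiv1/2$, the sum $\sum_j|\lambda_j(G)|$ has order $\sqrt k$ with Bernoulli weights and is below $1$ with deterministic weights. Rescaling to probability measures instead puts every spectrum within $k^{-1/2}$ of the point mass at zero. The distance $d_\infty$ has neither defect. For graphons, Weyl's inequality and the bound $\|T_W-T_{W'}\|^2\le8\|W-W'\|_\Box$ \cite[Lemma E.6]{Jan} give
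\begin{equation}\label{eq:cut}
\delta_\Box(W,W')\ge\tfrac18\,d_\infty(\lambda(W),\lambda(W'))^2 .
\end{equation}

\section{Limits of Spectral Features: Main Results}\label{sec:main}

For integers $n\ge1$ and $k\ge3$, put
\[
L=\min\{k,\log(nk)\},\qquad \ell=\log\frac{ek}{L},\qquad
\eps(n,k)=\frac{\log k}{L}\sqrt{\frac{\ell}{k}}.
\]
Table~\ref{table} shows the size of $\eps(n,k)$. Our first theorem says that spectral differences of this order can be invisible, even without edge noise.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
There is an absolute constant $c>0$ such that for all $n\ge1$ and $k\ge3$ there are $\{0,1\}$-valued step graphons $W,W'$ with
\[
d_\infty(\lambda(W),\lambda(W'))\ge c\,\eps(n,k),\qquad
\TV\big(\G(k,W)^{\otimes n},\G(k,W')^{\otimes n}\big)\le k^{-3}.
\]
If $nk\ge e^k$, they satisfy $\G(k,W)=\G(k,W')$.
\end{restatable}

On one of these two graphons, any estimator errs by at least $c\,\eps(n,k)/2$ with probability at least $0.48$. The next theorem shows that no example is worse by more than a constant factor.

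\begin{restatable}{theorem}{thmupper}\label{thm:upper}
There is an absolute constant $C$ such that for all $n\ge1$ and $k\ge3$ there is a randomised estimator $\hat\lambda$ with the following property. For every decorated graphon $\mathcal W$ with mean $W$, given $n$ independent samples from $\G(k,\mathcal W)$, with probability at least $0.95$,
\[
d_\infty(\hat\lambda,\lambda(W))\le C\,\eps(n,k).
\]
\end{restatable}

\begin{table}[ht]
\begin{tabular}{ll}
\toprule
Number of graphs & Order of $\eps(n,k)$\\
\midrule
$1\le n\le k^{A}$, $A$ fixed & $k^{-1/2}(\log k)^{1/2}$\\
$n=\lceil\exp(k^a)\rceil$, $0<a<1$ fixed & $k^{-1/2-a}(\log k)^{3/2}$\\
$n\ge e^k$ & $k^{-3/2}\log k$\\
\bottomrule
\end{tabular}
\medskip
\caption{The optimal error in three regimes.}\label{table}
\end{table}

The last regime has a deterministic counterpart, which shows that the choice of cycles in \cite{HKST} is optimal in the worst case.

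\begin{restatable}{theorem}{thmcycles}\label{thm:cycles}
Let $v\ge3$. If two kernels satisfy $t(C_j,W)=t(C_j,W')$ for $3\le j\le v$, then
\[
d_\infty(\lambda(W),\lambda(W'))\le Cv^{-3/2}\log v .
\]
Conversely, there are graphons with $t(F,W)=t(F,W')$ for every motif $F$ on at most $v$ nodes and $d_\infty(\lambda(W),\lambda(W'))\ge cv^{-3/2}\log v$.
\end{restatable}

To interpret the exponent, note that matching $v$ power sums takes about $v$ eigenvalues. Square summability limits their typical size to $v^{-1/2}$, and hence their typical spacing to $v^{-3/2}$. The logarithm is gained by giving a few of them large multiplicity.

We return to the test for graphon equality in \cite{HKST}. The smallest spectral difference that can always be certified has order $\eps(n,k)$.

\begin{corollary}
Suppose that $n$ graphs on $k$ nodes are observed from each of two decorated graphons with weights in $[0,1]$. With $C$ as in Theorem~\ref{thm:upper} and $\eps=\eps(n,k)$, with probability at least $0.9$,
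\[
\delta_\Box(W,W')\ge\tfrac18\big(d_\infty(\hat\lambda,\hat\lambda')-2C\eps\big)_+^2
\ge\tfrac18\big(d_\infty(\lambda(W),\lambda(W'))-4C\eps\big)_+^2 .
\]
Conversely, let $B$ be any statistic with $\P[\delta_\Box(W,W')\ge B]\ge0.9$ for all pairs of graphons. Then $\P[B\le0]\ge0.85$ for some pair whose spectra are at distance at least $c\eps$.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:cut} and Theorem~\ref{thm:upper}. For the second, take $W,W'$ from Theorem~\ref{thm:lower}. Under $(W,W)$ we have $\P[B\le0]\ge0.9$, and passing to $(W,W')$ changes this probability by at most $1/27$.
\end{proof}

\section{An Application: Eigenvalues from a Random Submatrix}\label{sec:application}

In the bounded-entry model of \cite{BDDMR,SW}, one approximates all eigenvalues of a symmetric matrix $A\in[-1,1]^{N\times N}$ to within $\eta N$, with probability at least $2/3$.

\begin{corollary}
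As $\eta\to0$, the least $k$ for which some estimator achieves this from a uniformly random $k\times k$ principal submatrix, for all large $N$ and all $A$, is $\Theta(\eta^{-2}\log(1/\eta))$. The lower bound holds already for adjacency matrices of bipartite graphs.
\end{corollary}
\begin{proof}
View $A$ as a step kernel. The $i$-th largest eigenvalue of $A/N$ is $\lambda_i+\lambda_{-(N+1-i)}$, so the error in the sorted lists lies between $d_\infty$ and $2d_\infty$. Sampling with and without replacement differ by at most $k^2/N$ in total variation. The upper bound thus follows from Theorem~\ref{thm:upper} with $n=1$.

For the lower bound, take the graphons of Theorem~\ref{thm:lower} with $n=1$, which are bipartite, and round their step sizes to multiples of $1/N$. The spectra and the sample laws converge as $N\to\infty$. If $c\,\eps(1,k)>2\eta$, a successful estimator would force the two sample laws to have total variation distance at least $1/3$, a contradiction.
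\end{proof}

\section{Conclusion}
Without regularity assumptions, the size of the observed networks matters much more for spectral accuracy than their number. The optimal error improves only logarithmically in $n$, and stops improving at $n\approx e^k$, where it reaches the limit set by cycles. The statistics behind our estimator are characteristic polynomials, but its last step is a search over candidate kernels. We have not shown that this step can be made efficient.

\appendix
\section{Proof of Theorem \ref{thm:lower}}
\thmlower*
\subsection{Auxiliary Results}

Let $p$ be a positive probability vector on $[N]$. Take the disjoint union of $\{\pm1\}^N$ and $[N]\times\{\pm1\}$. Give each point $x$ of the first part mass $2^{-N-1}$, and each point $(i,s)$ of the second mass $p_i/4$. Define the bipartite step graphon $W_p$ by
\[
W_p(x,(i,s))=\frac{1+sx_i}{2}
=\frac12+\sum_{j=1}^N\frac{\sqrt{p_j}}2\;x_j\cdot\frac{s\,1_{i=j}}{\sqrt{p_j}} .
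\]
The last expression is a singular value decomposition with respect to the conditional measures on the two parts. Each part has mass $1/2$, so the nonzero eigenvalues of $W_p$ are
\begin{equation}\label{eq:specp}
\pm\tfrac14,\quad \pm\tfrac14\sqrt{p_1},\ \dots,\ \pm\tfrac14\sqrt{p_N}.
\end{equation}

\begin{lemma}\label{lem:tv}
Let $a,b\in[-1,1]^N$ each have sum zero and at most $\nu\le N$ nonzero entries. Suppose that $\sum_ia_i^j=\sum_ib_i^j$ for $1\le j\le m$. Put $p_i=(1+a_i/e)/N$ and $q_i=(1+b_i/e)/N$. Then
\[
\TV(\G(k,W_p),\G(k,W_q))\le\exp\Big(-m+\frac{\nu^2}{2N}e^{k/N}\Big).
\]
If $m\ge k$, the two laws are equal.
\end{lemma}
\begin{proof}
For complex $z$ and a uniform permutation $\pi$ of $[N]$, put
\[
P_z(i_1,\dots,i_k)=\E_\pi\prod_{l=1}^k\frac{1+za_{\pi(i_l)}}N ,
\]
and define $Q_z$ from $b$ in the same way. Permuting $p$ does not change $\G(k,W_p)$. Hence this law arises by drawing indices from $P_{1/e}$, and then choosing the parts, cube points and signs uniformly. It suffices to compare $P_{1/e}$ and $Q_{1/e}$.

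The coefficient of $z^j$ in $P_z$ is a symmetric polynomial of degree $j$ in $a$, so it is determined by the first $j$ power sums. Thus $P_z-Q_z$ is divisible by $z^{m+1}$. In particular it vanishes if $m\ge k$.

Let $I$ be a set of size $\nu$ containing the support of $a$, and $X=|I\cap\pi(I)|$. For $|z|=1$, Cauchy--Schwarz and $\sum_ia_i=0$ give
\[
\|P_z\|_1^2\le N^k\|P_z\|_2^2=\E_\pi\Big(1+\frac1N\sum_ia_ia_{\pi(i)}\Big)^k\le\E e^{kX/N}.
\]
Since $\E\binom Xr\le(\nu^2/N)^r/r!$, we have $\E(1+y)^X\le e^{y\nu^2/N}$ for $y\ge0$. So $\|P_z\|_1\le\exp(\nu^2e^{k/N}/(2N))$, and the same holds for $Q_z$. The maximum principle for $z^{-m}(P_z-Q_z)$ gives the claim at $z=1/e$.
\end{proof}

The next lemma moves one point across a gap without changing $m$ moments. It is important that the two terms in the bound on $\nu$ are added rather than multiplied.

\begin{lemma}\label{lem:gap}
Let $m\ge1$ be an integer and $0<h\le1/2$. There are $\nu\le16(m+e^{4mh})$ and $a,b\in[-1,1]^\nu$ with no entries in $(-h/2,h/2)$ such that
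\[
\sum_ia_i^j=\sum_ib_i^j\quad(1\le j\le m),\qquad \#\{i:a_i>0\}=\#\{i:b_i>0\}+1 .
\]
\end{lemma}
\begin{proof}
We first allow real multiplicities, and then round them.

(1) With $\mathsf T_m$ the Chebyshev polynomial, let
\[
\omega(x)=\Big(x^2-\frac{h^2}4\Big)\mathsf T_m\Big(\frac{1+h^2-2x^2}{1-h^2}\Big),\qquad
\sigma=\sum_{\omega(x)=0}\frac{\delta_x}{\omega'(x)} .
\]
The $2m+2$ roots are simple. They are $\pm h/2$ and $\pm x_1,\dots,\pm x_m$, where
\[
x_j^2=h^2+(1-h^2)\sin^2(\vartheta_j/2),\qquad \vartheta_j=\frac{(2j-1)\pi}{2m}.
\]
As a divided difference, $\sigma$ annihilates polynomials of degree at most $2m$.

We have $|\omega'(\pm h/2)|\ge h$. From $x_j\ge\sin(\vartheta_j/2)\ge\frac12\sin\vartheta_j$ we get
\[
|\omega'(\pm x_j)|\ge\frac34x_j^2\cdot\frac{4mx_j}{\sin\vartheta_j}\ge\frac32mx_j^2 .
\]
Also $x_j\ge\max\{h,j/(2m)\}$, so $\sum_jx_j^{-2}\le4m/h$. Therefore $|\sigma|(\R)\le8/h$.

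On the other hand, the residue theorem gives
\[
\sigma((0,\infty))=\frac1{2\pi}\int_\R\frac{\dd y}{(y^2+h^2/4)\,\mathsf T_m\big(\frac{1+h^2+2y^2}{1-h^2}\big)}\ge\frac{e^{-4mh}}{4h}.
\]
Here we kept only $|y|\le h$, where the argument of $\mathsf T_m$ is at most $\cosh4h$.

Let $F(x)=\sigma((x,\infty))/\sigma((0,\infty))$. This step function vanishes outside $[-1,1]$ and equals $1$ on $(-h/2,h/2)$. It has $2m+2$ jumps, of total size at most $32e^{4mh}$, and $\int F(x)x^j\dd x=0$ for $0\le j<m$.

(2) Put $J=[-1,1]\setminus(-h/2,h/2)$. The vectors $(\int_Jf(x)x^j\dd x)_{j=0}^m$ with $0\le f\le1$ form a compact convex subset of $\R^{m+1}$. Among those whose first $m$ coordinates agree with those of $F-\lfloor F\rfloor$, take the one with the largest last coordinate. It is a boundary point. Hence the corresponding $f$ maximises $\int_JfP$ for some nonzero polynomial $P$ of degree at most $m$, which forces $f=1_{J\cap\{P>0\}}$ almost everywhere. This function has at most $m+4$ jumps.

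The integer-valued function $\tilde F=\lfloor F\rfloor+f$ equals $1$ on the gap and is orthogonal to polynomials of degree less than $m$. Its jumps have total size at most $32e^{4mh}+3m+6$. Let $a$ and $b$ list its downward and upward jumps, with multiplicity. Then $\tilde F(x)=\#\{a_i>x\}-\#\{b_i>x\}$ away from the jumps, and
\[
\sum_i(a_i^j-b_i^j)=j\int\tilde F(x)x^{j-1}\dd x=0\qquad(1\le j\le m).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Note that $1<\log k\le L\le k$. Apply Lemma~\ref{lem:gap} with $m=\lceil4L\rceil$ and $h=(\log k)/(16m)$. This gives
\[
\nu\le16(5L+k^{1/4})\le96k^{1/4}L^{3/4}.
\]
Let $N=\lceil Kk/\ell\rceil$. Since $L/k=e^{1-\ell}$ and $\ell\ge1$, a large absolute constant $K$ ensures
\[
\frac{2\nu}N\le\frac{192}K\,\ell e^{3(1-\ell)/4}\le1,\qquad
\frac{(2\nu)^2}{2N}e^{k/N}\le\frac{192^2}{2K}\,L\,\ell e^{(1-\ell)/2+\ell/K}\le L .
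\]
Append $\nu$ copies of $-\nu^{-1}\sum_ia_i$ to both $a$ and $b$, and pad both with zeros to length $N$. Let $W=W_p$ and $W'=W_q$ be as in Lemma~\ref{lem:tv}. If $L=k$, then $m\ge k$ and the sample laws are equal. Otherwise their $n$-fold products are at distance at most $ne^{-3L}=n(nk)^{-3}\le k^{-3}$.

The appended entries take at most two values. So some open interval of length $h/3$ in the gap contains no entry of either vector, and $a$ has one more entry above it than $b$. The sorted vectors thus differ by at least $h/3$ in some position. By \eqref{eq:specp},
\[
d_\infty(\lambda(W),\lambda(W'))\ge\frac{ch}{\sqrt N}\ge c\,\eps(n,k).\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:cycles}}
\thmupper*
\subsection{Auxiliary Results}

Put $t_2=1$ and $t_j=t(C_j,W)$ for $j\ge3$. Then $t_j$ is the moment of order $j-2$ of the probability measure $\rho_W=\sum_i\lambda_i^2\delta_{\lambda_i}+(1-\sum_i\lambda_i^2)\delta_0$. Define
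\begin{align*}
\chi_W(u)&=\sum_{j\ge2}\frac{(\ii u)^j}{j!}t_j=\int\frac{e^{\ii ux}-1-\ii ux}{x^2}\dd\rho_W(x),\\
\Psi_W(\xi,z)&=\exp\Big(-\sum_{r\ge1}\frac{z^r}r\chi_W(r\xi)\Big).
\end{align*}
Note that $|\chi_W(u)|\le\frac12|u|^2e^{|\operatorname{Im}u|}$. We estimate $\Psi_W$, extract $\chi_W$ from it, and then recover the spectrum.

Replace each weight $G_{ab}=G_{ba}$, $a\ne b$, independently by a random sign with that mean. Given the $U_a$, the weights are now independent signs with means $W(U_a,U_b)$. We regard the sample as a corner of an infinite array of this kind.

Let $\beta$ be a complex number with real part $\gamma\ge1$, and put $z=e^{-\beta}$. Let $S_1,S_2,\dots$ be uniform on $\R/\Z$, and let $N$ be Poisson with mean $\kappa=k/4$, all independent of each other and of the array. Define
\[
g(s)=\sum_{y\in s+\Z,\ y>0}e^{-\beta y},\qquad M_{ab}=G_{ab}\,g(S_a-S_b),\qquad
D=\det\Big(I-\frac{\ii\xi}\kappa M_{[N]}\Big).
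\]
Here $M_A$ is the principal submatrix on $A$, and empty determinants equal $1$. We have $|g|\le2$, and the convolution powers of $g$ on $\R/\Z$ are
\begin{equation}\label{eq:conv}
g^{*j}(s)=\sum_{y\in s+\Z,\ y>0}\frac{y^{j-1}}{(j-1)!}e^{-\beta y}.
\end{equation}
With $\langle f,f'\rangle=\int ff'$, put
\begin{align*}
K_{ab}(u)&=G_{ab}+\ii\int_0^u\langle W_{U_a},e^{\ii wT}W_{U_b}\rangle\dd w+1_{a=b}\,\ii u\,(1-\|W_{U_a}\|_2^2),\\
R_{ab}&=\sum_{y\in S_a-S_b+\Z,\ y>0}e^{-\beta y}K_{ab}(\xi y).
\end{align*}
Then $|K_{ab}(u)|\le1+|u|e^{|\operatorname{Im}u|}$. For $a\ne b$ we can write
\[
K_{ab}(u)=G_{ab}-W(U_a,U_b)+(e^{\ii uT}W_{U_b})(U_a).
\]
For real $u$ the operator $e^{\ii uT}$ is unitary, so
\begin{equation}\label{eq:row}
\E\big[|K_{ab}(u)|^2\mid U_b\big]=(1-\|W_{U_b}\|_2^2)+\|W_{U_b}\|_2^2=1\qquad(a\ne b).
\end{equation}
Let $\mathcal F_t$ be generated by the variables $U_a,S_a,G_{ab}$ with $a,b\le t$.

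\begin{lemma}\label{lem:fredholm}
For real $\xi$ and $t\ge0$,
\[
\sum_{m\ge0}\frac{(-\ii\xi)^m}{m!}\E[\det M_{[t+m]}\mid\mathcal F_t]=\Psi_W(\xi,z)\det R_{[t]} .
\]
\end{lemma}
\begin{proof}
The left side is entire in $\xi$ by Hadamard's inequality. The right side is holomorphic for $|\operatorname{Im}\xi|<\gamma$. So it suffices to compare Taylor series at zero.

Let $t=0$. The product of the entries of $M$ along a cycle of length $j\ge2$ has mean $t_jg^{*j}(0)$. For $j=2$ this uses $G_{12}^2=1$. Disjoint cycles are independent, so by the exponential formula the left side is
\begin{equation}\label{eq:expformula}
\exp\Big(-\sum_{j\ge2}\frac{(\ii\xi)^j}jt_j\,g^{*j}(0)\Big).
\end{equation}
By \eqref{eq:conv}, this is $\Psi_W(\xi,z)$.

In general, a permutation of $[t+m]$ consists of its first-return permutation $\pi$ of $[t]$, a path from each $a\le t$ to $\pi(a)$ with $j_a\ge0$ interior nodes outside $[t]$, and a permutation $\pi_0$ of the remaining $m_0$ nodes. Its sign is $\operatorname{sgn}\pi\cdot(-1)^{\sum j_a}\operatorname{sgn}\pi_0$. For given lengths there are $m!/m_0!$ ways to fill the paths, and all the pieces are independent given $\mathcal F_t$. The series therefore factors as $\Psi_W(\xi,z)$ times the determinant of $(\sum_j(\ii\xi)^jP^{(j)}_{ab})_{a,b\le t}$. Here $P^{(j)}_{ab}$ is the conditional mean of the product along a path from $a$ to $b$ with $j$ interior nodes. We have $P^{(0)}_{ab}=M_{ab}$ and, for $j\ge1$,
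\[
P^{(j)}_{ab}=\langle W_{U_a},T^{j-1}W_{U_b}\rangle\,g^{*(j+1)}(S_a-S_b).
\]
The one exception is $a=b$, $j=1$, where an edge is used twice and the inner product is replaced by $1$. By \eqref{eq:conv}, the sum over $j$ is $R_{ab}$.
\end{proof}

The factor $\gamma^{-t}$ in the next bound is the gain from the mask.

\begin{lemma}\label{lem:hadamard}
For real $\xi$, let $\theta=\frac\gamma2\sum_{r\ge1}(1+|\xi|r)^2e^{-\gamma r/2}$. Then
\[
\E|\det R_{[t]}|^2\le e^\theta\,t!\,(30/\gamma)^t .
\]
The same bound holds for $M_{[t]}$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $|R_{ab}|^2\le2Q_{ab}$, where $Q_{ab}=\sum_ye^{-\gamma y}|K_{ab}(\xi y)|^2$ and $y$ ranges as in $R_{ab}$. Hadamard's inequality gives
\[
|\det R_{[t]}|^2\le2^t\sum_{f\colon[t]\to[t]}\ \prod_{a=1}^tQ_{a,f(a)} .
\]
The graph of a map $f$ consists of cycles with trees attached. Integrate out the tree nodes, starting from the leaves. By \eqref{eq:row}, each contributes $\int_0^\infty e^{-\gamma y}\dd y=1/\gamma$. The remaining cycles are independent.

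On a cycle of length $j\ge1$, the values of $y$ add up to a positive integer $r$. Bound one factor $|K|^2$ by $(1+|\xi|r)^2$. The others form a path, and by \eqref{eq:row} their product has mean $1$ given the $S_a$. By \eqref{eq:conv}, the expected number of choices of the $y$'s with sum $r$ is $r^{j-1}/(j-1)!$, which is at most $(2/\gamma)^{j-1}e^{\gamma r/2}$. Hence the cycle contributes at most $(2/\gamma)^j\theta$, and
\[
\E|\det R_{[t]}|^2\le(4/\gamma)^t\sum_f\theta^{\,\#\text{cycles of }f}.
\]
The permutations of a given set of $j$ cyclic nodes have total weight $\theta(\theta+1)\cdots(\theta+j-1)$. So the last sum is at most
\[
\sum_{j=0}^t\binom tj(\theta+t)^jt^{t-j}=(\theta+2t)^t\le t!\,e^{\theta+2t}.
\]
The bound follows since $4e^2<30$. Finally, $R=M$ when $\xi=0$, and $\theta$ increases with $|\xi|$.
\end{proof}

\begin{lemma}\label{lem:moments}
If $\xi$ is real and $\xi^2\le k\gamma/500$, then
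\[
\E D=\Psi_W(\xi,z),\qquad \E|D|^2\le2e^\theta|\Psi_W(\xi,z)|^2 .
\]
\end{lemma}
\begin{proof}
Expand $D=\sum_{A\subseteq[N]}(-\ii\xi/\kappa)^{|A|}\det M_A$. Since $\E\binom Nm=\kappa^m/m!$, the first claim is Lemma~\ref{lem:fredholm} with $t=0$.

In $|D|^2$, group the pairs $A,B$ by the sizes $t,m,m'$ of $A\cap B$, $A\setminus B$ and $B\setminus A$. The expected number of such pairs is $\kappa^{t+m+m'}/(t!\,m!\,m'!)$, and the two minors are independent given the variables indexed by $A\cap B$. Lemmas~\ref{lem:fredholm} and~\ref{lem:hadamard} yield
\[
\E|D|^2=|\Psi_W|^2\sum_{t\ge0}\frac{\xi^{2t}}{\kappa^tt!}\E|\det R_{[t]}|^2
\le e^\theta|\Psi_W|^2\sum_{t\ge0}\Big(\frac{30\xi^2}{\kappa\gamma}\Big)^t .
\]
The ratio in the last series is at most $0.24$. To justify the rearrangement, use Cauchy--Schwarz, Lemma~\ref{lem:hadamard} for $M$, and $(t+m)!\le2^{t+m}t!\,m!$. They bound the expected sum of the absolute values of all terms by
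\[
e^\theta\sum_t\Big(\frac{60\xi^2}{\kappa\gamma}\Big)^t\Big(\sum_m\frac{(60\xi^2/\gamma)^{m/2}}{\sqrt{m!}}\Big)^2<\infty.\qedhere
\]
\end{proof}

We now turn to recovering the spectrum. The following lemma is where integer multiplicities are used.

\begin{lemma}\label{lem:fourier}
Let $W,W'$ be kernels and $\Omega\ge2$. If the average of $|\chi_W-\chi_{W'}|$ over $[-\Omega,\Omega]$ is at most $\Omega^{-2}$, then $d_\infty(\lambda(W),\lambda(W'))\le C(\log\Omega)/\Omega$.
\end{lemma}
\begin{proof}
Put $q=\lceil4\log\Omega\rceil$, $\alpha=\Omega/(2q)$ and $h=e/\alpha$. We show $d_\infty\le4h$, and may assume $h\le1$. Suppose this fails. After exchanging or negating the kernels, there are $j\ge1$ and $x_0>2h$ with $\lambda_j(W)>x_0+2h$ and $\lambda_j(W')<x_0-2h$.

Let $\varphi$ be the probability density proportional to $(\sin(\alpha y)/(\alpha y))^{2q}$. Its Fourier transform $\hat\varphi$ is bounded by $1$ and supported in $[-\Omega,\Omega]$, so $\varphi(0)\le\Omega/\pi$. It follows that the mass of $\varphi$ on $\{|y|\ge h\}$, and the values of $\varphi$ and $|\varphi'|$ there, are at most $\delta=\Omega^2e^{-2q}$. Define
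\[
f(x)=\int_0^x\big(\varphi(y-x_0)-\varphi(-x_0)\big)\dd y .
\]
For $x\le x_0-h$, Taylor's theorem gives $|f(x)|\le\delta x^2$. On $[-1,1]$, the function $f$ is within $2\delta$ of $\int_{-\infty}^x\varphi(y-x_0)\dd y$. Since $x_0-h\ge h$ and $3\delta/h^2\le3\Omega^{-4}\le1/4$, we obtain
\[
1_{x\ge x_0+h}-x^2/4\le f(x)\le1_{x>x_0-h}+x^2/4\qquad(|x|\le1).
\]
Therefore $\int f(x)x^{-2}\dd(\rho_W-\rho_{W'})\ge(j-\frac14)-(j-1+\frac14)=\frac12$. By Fourier inversion, this integral equals
\[
\frac1{2\pi}\int_{-\Omega}^\Omega\hat\varphi(u)e^{-\ii ux_0}\,\frac{\chi_W(u)-\chi_{W'}(u)}{\ii u}\dd u .
\]
As $|\chi_W-\chi_{W'}|\le u^2$, the fraction has modulus at most $|\chi_W-\chi_{W'}|^{1/2}$. Jensen's inequality bounds the whole expression by $1/\pi$, a contradiction.
\end{proof}

Fix $\gamma=K_0\ell$ and $\xi_0=\sqrt{k\gamma/500}$. For $|\xi|\le\xi_0$ and $|z|\le e^{-\gamma}$, both $\theta$ and the modulus of the exponent in $\Psi_W$ are at most $Ck\gamma^2e^{-\gamma/2}$. Since $k=Le^{\ell-1}$, we can choose the absolute constant $K_0\ge1$ so that on this range
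\begin{equation}\label{eq:small}
\theta\le\frac L{100},\qquad \Big|\sum_{r\ge1}\frac{z^r}r\chi_W(r\xi)\Big|\le\frac L{100}.
\end{equation}
Let $H$ be the $L^2$ space of the uniform probability measure on $[-\xi_0,\xi_0]\times\{|z|=e^{-\gamma}\}$. The circle is parametrised by $\beta\in\gamma+\ii[0,2\pi)$.

\begin{lemma}\label{lem:stable}
There is an absolute constant $C_0$ such that, if $L\ge C_0\log k$ and $\|\Psi_W-\Psi_{W'}\|_H\le e^{-L/5}$, then $d_\infty(\lambda(W),\lambda(W'))\le C\eps(n,k)$.
\end{lemma}
\begin{proof}
For fixed $\xi$, let $Y(z)=\sum_rz^r(\chi_W-\chi_{W'})(r\xi)/r$. Let $\delta(\xi)$ be the root mean square of $e^Y-1=(\Psi_{W'}-\Psi_W)/\Psi_W$ on $|z|=e^{-\gamma}$. By \eqref{eq:small}, the average of $\delta(\xi)$ is at most $e^{-0.19L}$.

The function $e^Y-1$ vanishes at zero, and its $r$-th coefficient has modulus at most $\delta(\xi)e^{\gamma r}$. So $|e^Y-1|\le\delta(\xi)$ on the disc $|z|\le e^{-\gamma}/2$. If $\delta(\xi)\le1/2$, taking the principal logarithm gives $|Y|\le2\delta(\xi)$ there. Otherwise we use $|Y|\le L/50$. In both cases $|Y|\le L\delta(\xi)$, and Cauchy's estimate gives
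\[
|(\chi_W-\chi_{W'})(r\xi)|\le r(2e^\gamma)^rL\,\delta(\xi)\le e^{3\gamma r}L\,\delta(\xi).
\]
Take $r=\lfloor L/(100\gamma)\rfloor$ and $\Omega=r\xi_0$. Since $\ell\le2\log k$, for large $C_0$ we have $r\ge1$, $2\le\Omega\le k^{3/2}$ and $\Omega\ge cL\sqrt{k/\ell}$. The average of $|\chi_W-\chi_{W'}|$ over $[-\Omega,\Omega]$ is at most $Le^{-0.16L}\le k^{-3}\le\Omega^{-2}$. Lemma~\ref{lem:fourier} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
We may enlarge $C_0$, and take $C_0\ge100$. If $L<C_0\log k$, then $\eps(n,k)\ge c\sqrt{\log k/k}$. In this case return the spectrum of the first graph, and apply Lemma~\ref{lem:one} below with Markov's inequality.

Now let $L\ge C_0\log k$. Then $n\ge k$, and so $n\ge\sqrt{nk}\ge e^{L/2}$. The random function $D\,1_{N\le k}$ of $(\xi,z)$ can be computed from one observed graph. Let $\hat\Psi\in H$ be its average over the $n$ graphs, with independent auxiliary randomness. Lemma~\ref{lem:moments} and \eqref{eq:small} give $\E|D|^2\le2e^{0.03L}$. Also $\P[N>k]\le e^{\kappa(e-1)-k}\le e^{-k/2}$, so by Cauchy--Schwarz
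\begin{equation}\label{eq:bias}
\big|\E[D\,1_{N\le k}]-\Psi_W\big|^2\le2e^{0.03L-k/2}.
\end{equation}
Adding the variance, we get
\[
\E\|\hat\Psi-\Psi_W\|_H^2\le2e^{0.03L}(n^{-1}+e^{-k/2})\le4e^{-0.47L}.
\]
Hence $\|\hat\Psi-\Psi_W\|_H<\frac12e^{-L/5}$, except with probability at most $16e^{-0.07L}\le0.05$.

As $H$ is separable, we can fix kernels $W_1,W_2,\dots$ whose functions $\Psi_{W_i}$ are dense among those of all kernels. Return $\lambda(W_i)$ for the first $i$ with $\|\hat\Psi-\Psi_{W_i}\|_H<\frac12e^{-L/5}$, and return zero if there is none. On the event above such an $i$ exists, and Lemma~\ref{lem:stable} applies to $W$ and $W_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycles}}
\begin{proof}
Take $k=v$ and $n\ge e^k$, so that $L=k$ and $\eps(n,k)=v^{-3/2}\log v$. For the upper bound we may assume that $k$ is large, since $d_\infty\le1$. The mean $\E[D\,1_{N\le k}]$ is a linear combination of the numbers $\E\det M_{[m]}$ with $m\le k$. By \eqref{eq:expformula}, these depend on $W$ only through $t_3,\dots,t_k$. Thus \eqref{eq:bias} gives $\|\Psi_W-\Psi_{W'}\|_H\le2\sqrt2e^{-0.235k}\le e^{-k/5}$, and Lemma~\ref{lem:stable} applies.

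The converse follows from Theorem~\ref{thm:lower}, because $\G(k,W)$ determines $t(F,W)$ for all $F$ on at most $k$ nodes.
\end{proof}

\section{A Bound for a Single Graph}
The following rate is essentially that of \cite{MWW}, and the split into large and small eigenvalues follows \cite{BDDMR,SW,MWW}. We include a proof for decorated graphons.

\begin{lemma}\label{lem:one}
If $G\sim\G(k,\mathcal W)$, then $\E\,d_\infty(\lambda(G),\lambda(W))\le C\sqrt{\log k/k}$.
\end{lemma}

We use three standard facts.
\begin{enumerate}
\item[(a)] A symmetric $k\times k$ matrix whose entries on and above the diagonal are independent, centred and in $[-2,2]$ has expected norm at most $C\sqrt k$ \cite[\S4.4]{Ver}.
\item[(b)] For independent bounded random vectors $v_1,\dots,v_k$ in a Hilbert space,
\[
\E\Big\|\sum v_i\otimes v_i\Big\|\le2\Big\|\sum\E\,v_i\otimes v_i\Big\|+C\log k\;\E\max_i\|v_i\|^2 .
\]
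This is symmetrisation followed by Rudelson's lemma \cite{Rud} in the span of the $v_i$.
\item[(c)] Independent centred symmetric $d\times d$ matrices with $\|Y_i\|\le R$ and $\|\sum\E Y_i^2\|\le\sigma^2$ satisfy $\P[\|\sum Y_i\|\ge s]\le2d\exp(-s^2/(2\sigma^2+2Rs/3))$ \cite[Theorem 5.4.1]{Ver}.
\end{enumerate}

\begin{proof}
Let $h=20\sqrt{\log k/k}$, and assume $h\le1$. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of modulus at least $h$, so that $d\le k$. Take orthonormal eigenfunctions with $\mu_j\phi_j(u)=\langle W_u,\phi_j\rangle$. Bessel's inequality gives $\sum_j\mu_j^2\phi_j(u)^2\le1$. Put $\Phi=(k^{-1/2}\phi_j(U_a))_{a,j}$, $\Lambda=\operatorname{diag}(\mu_j)$ and $A=\Phi\Lambda\Phi^\top$.

(1) We show $\E\|G/k-A\|\le Ch$. The function $V=W-\sum_j\mu_j\phi_j\otimes\phi_j$ satisfies $\|T_V\|\le h$, $\|V_u\|_2\le1$ and $|V|\le2/h$. The diagonal entries of $A$ have modulus at most $1/(kh)\le h$, and the edge noise is handled by (a). There remains the off-diagonal part of $(V(U_a,U_b))/k$.

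Averaging over random bipartitions of $[k]$ bounds its expected norm by $4\E\|V'\|/k$, where $V'=(V(U_a,U'_b))_{a,b\le k}$ and $U'$ is an independent copy of $U$. Given $U_a$, the squared norm of row $a$ is a sum of $k$ independent variables in $[0,4/h^2]$ with means at most $1$. By a Chernoff bound, the largest squared row norm has expectation at most $C(k+h^{-2}\log k)\le Ck$. Apply (b) first to the rows given $U'$, and then to the functions $V_{U'_b}$:
\[
\E\|V'\|^2\le2k\,\E\Big\|\sum_bV_{U'_b}\otimes V_{U'_b}\Big\|+Ck\log k\le Ck^2h^2 .
\]

(2) We compare the eigenvalues of $A$ with the $\mu_j$. Fix $x\in h\Z\cap[2h,3]$. Form $\Lambda^\pm$ by moving all entries of $\Lambda$ in $(x-h,x+h)$ to $x\pm h$. Let $\tilde\Lambda=\operatorname{diag}(\tilde\mu_j)$ be either matrix, and put $B=\operatorname{diag}|\tilde\mu_j/(x-\tilde\mu_j)|$. We have $h\le|\tilde\mu_j|\le3|\mu_j|$ and $|x-\tilde\mu_j|\ge h$. Therefore
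\[
\|B\|\le\frac{2x}h,\qquad \sum_jB_{jj}\phi_j(u)^2\le\max_j\frac9{|\tilde\mu_j||x-\tilde\mu_j|}\le\frac{18}{xh}.
\]
Fact (c), with $R=9/h^2$, $\sigma^2=36k/h^2$ and $s=k$, shows that
\[
\|B^{1/2}(\Phi^\top\Phi-I)B^{1/2}\|<1
\]
except with probability $2de^{-kh^2/78}\le2k^{-4}$. On this event, $x\tilde\Lambda^{-1}-\Phi^\top\Phi$ has the same inertia as $x\tilde\Lambda^{-1}-I$. Let $n_-$ count negative eigenvalues. The two Schur complements of $\left(\begin{smallmatrix}xI&\Phi\\\Phi^\top&\tilde\Lambda^{-1}\end{smallmatrix}\right)$ give
\[
n_-(xI-\Phi\tilde\Lambda\Phi^\top)=n_-(x\tilde\Lambda^{-1}-\Phi^\top\Phi)-n_-(\tilde\Lambda)=\#\{j:\tilde\mu_j>x\}.
\]
As $\Lambda^-\preceq\Lambda\preceq\Lambda^+$, the number of eigenvalues of $A$ above $x$ lies between $\#\{\mu_j\ge x+h\}$ and $\#\{\mu_j>x-h\}$. Take a union bound over the at most $k$ values of $x$, and repeat for $-W$. With probability at least $1-8k^{-3}$, the padded spectra of $A$ and $W$ are within $3h$. Step (1) and Weyl's inequality finish the proof.
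\end{proof}
\end{document}
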